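# The price of spectral filtering for convolution on the real line

Claude

*Autonomous unpublished manuscript*

**Abstract**

For circular convolution and Sobolev balls, the best spectral filter is minimax up to a factor 1.25, whatever the kernel. We show that this fails for convolution on $\mathbb R$ in white noise, when the signal has Sobolev smoothness $\alpha$ and is supported in a known interval, and we determine the worst possible loss in the exponent of the rate. If the minimax risk for some strictly larger interval is $O(\varepsilon^{4\alpha/(2\alpha+\gamma)})$, then some filter has risk $O(\varepsilon^{4\alpha/(2\alpha+3\gamma)})$. The factor 3 is sharp. For every $\gamma>1$ it is attained, up to logarithms and for intervals of length between 1 and 2, by a probability density with positive Fourier transform. The lower bound covers any data-driven choice among polynomially many filters. For the Gaussian kernel we find the exact minimax constant and show that the best filter asymptotically loses a factor $4^\alpha$.

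*MSC:* 62G05; 62G20

*Keywords:* Inverse problems; Non-compact operators; Deconvolution; Minimax lower bounds; Entire functions of exponential type

## 1. Introduction

A standard way to solve a linear inverse problem with random noise is to diagonalize the operator, divide the data by its spectrum, and damp the result by a filter $\lambda$. For a compact operator and an ellipsoid aligned with its singular basis, little is lost in this way. The best filter is minimax up to a factor 1.25 (Donoho et al., 1990), and is often asymptotically exact (Pinsker, 1980). This applies to Sobolev balls under every circular convolution, even with an irregular spectrum (see Johnstone and Raimondo, 2004). It is the reason why oracle inequalities for families of filters, as in Cavalier et al. (2002), lead to minimax estimators.

Cavalier (2006) proposed to carry this programme over to non-compact operators by means of the Spectral Theorem. His main example is the model

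$$dY(t)=r*f(t)\,dt+\varepsilon\,dW(t),\qquad t\in\mathbb R, \tag{1}$$

where the Fourier transform takes the place of the Fourier series. An oracle inequality compares an estimator with the best filter in a family. In this paper we ask how good the best filter is.

The question needs some localization. The output of a filter in (1) has the same variance at every point, so its risk in $L^2(\mathbb R)$ is infinite unless the filter is zero. Moreover, uniformly consistent estimation on a bounded set requires that set to be relatively compact (Ibragimov and Khasminskii, 1977). We therefore suppose that $f$ is supported in a known interval, and we set the estimators to zero outside it.

Support conditions have been studied in density deconvolution. Meister (2007) used polynomial extrapolation to improve the logarithmic rates for compactly supported densities. Hall and Meister (2007) and Belomestny and Goldenshluger (2021) treated error distributions whose Fourier transforms have regularly spaced zeros, the latter showing that tail conditions restore the standard rates. For general matrices, Juditsky and Nemirovski (2018) proved that linear estimators are nearly minimax on ellipsoids, but their estimators are not filters. We know of no earlier comparison between filters and arbitrary estimators in (1) that holds for every kernel.

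We find that the loss can be a power of $\varepsilon$, and that it obeys a sharp law. Suppose that, on a slightly larger interval, the minimax risk behaves like $\min_w(w^{-2\alpha}+\varepsilon^2w^\gamma)$. Then some filter always achieves the order $\min_w(w^{-2\alpha}+\varepsilon^2w^{3\gamma})$. For suitable kernels and intervals no filter does better, up to logarithms. Nor does any rule that selects among polynomially many filters, so no sharpening of the oracle inequality for such families can recover the minimax rate.

Section 2 gives the model. Section 3 proves the upper bound for an arbitrary integrable kernel. Section 4 contains two examples. The first shows that the factor 3 cannot be lowered. The second is the Gaussian kernel, for which we compute the exact asymptotics of both risks.

## 2. Model

In (1), $W$ is a two-sided Wiener process and $r\in L^1(\mathbb R)$ is real and known. Write $\tilde f(s)=\int e^{ist}f(t)\,dt$ and $\langle s\rangle=(1+s^2)^{1/2}$. After rescaling $\varepsilon$ we may assume that $|\tilde r|\le1$.

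Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(\mathbb R)$. Let $I=[-\tau,\tau]$, and let $\|\cdot\|_I$ be the norm of $L^2(I)$. For $\alpha>0$ define

$$\|f\|_{(\alpha)}^2=\frac1{2\pi}\int\langle s\rangle^{2\alpha}|\tilde f(s)|^2\,ds,\qquad
\mathcal F_\tau=\{f\text{ real}:\ \operatorname{supp}f\subset I,\ \|f\|_{(\alpha)}\le1\}.$$

The minimax risk is

$$R_\tau(\varepsilon)=\inf_{\hat f}\sup_{f\in\mathcal F_\tau}\mathbf E_f\|\hat f-f\|_I^2,$$

where the infimum is over all estimators. It is positive for every $\varepsilon>0$.

A *filter* is an estimator of the form

$$\hat f_k(t)=\int k(t-u)\,dY(u),\qquad t\in I,$$

with $k\in L^2(\mathbb R)$ real. Its risk is

$$\mathbf E_f\|\hat f_k-f\|_I^2=\|k*r*f-f\|_I^2+2\tau\varepsilon^2\|k\|^2. \tag{2}$$

The minimax risk among filters is

$$S_\tau(\varepsilon)=\inf_{k}\sup_{f\in\mathcal F_\tau}\mathbf E_f\|\hat f_k-f\|_I^2.$$

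**Remark.** The estimator $\lambda X$ of Cavalier (2006) corresponds to $\tilde k=\sigma\lambda$ with $\sigma=1/\tilde r$, and his condition $\int\sigma^2\lambda^2<\infty$ says that $k\in L^2$. Band-limited filters, Tikhonov–Phillips filters and deconvolution kernel estimators are all of this form. We do not impose his further condition $|\lambda|\le1$. This strengthens the lower bounds. The upper bounds would be false under that condition (see the last remark of Section 4).

The letters $c,C$ denote positive constants that may change from line to line. An entire function is *of type $T$* if it has exponential type at most $T$.

We will use a classical sampling bound. If $u\in L^2$ is supported in $[-T,T]$, then $\tilde u=\tilde u*\Phi$ for a Schwartz function $\Phi$ depending only on $T$. Hence $\max_{[j,j+1]}|\tilde u|\le C\int|\tilde u(s)|\langle s-j\rangle^{-\alpha-2}ds$. It follows that, for any points $x_j\in[j,j+1]$, $j\in\mathbb Z$,

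$$\sum_j|\tilde u(x_j)|^2\le C\|u\|^2,\qquad \sum_j\langle x_j\rangle^\alpha|\tilde u(x_j)|\le C\int\langle s\rangle^\alpha|\tilde u(s)|\,ds, \tag{3}$$

with $C=C(\alpha,T)$.

## 3. Arbitrary kernel $r$

By (2), the bias of a filter is determined by $k*r$ on $[-2\tau,2\tau]$. Thus $S_\tau$ is governed by entire functions of type $2\tau$, while $R_\tau$ is governed by functions of type $\tau$. This duality is familiar for Toeplitz operators on the Paley–Wiener space (Rochberg, 1987). Our task is to halve the type of a function while keeping it small where $\tilde r$ is large.

No constant in this section depends on $r$ or $\varepsilon$. We begin with a consequence of Assouad's method (see Tsybakov, 2009).

**Lemma 1.** *Let $T>0$, $K\ge1$ and $R=R_T(\varepsilon)$. There is $C_1=C_1(\alpha,T,K)$ with the following property. Let $J\subset\mathbb Z$ be finite. For $j\in J$, let $x_j\in[j,j+1]$ and let $G_j$ be of type $T$, with*

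$$|G_j(x_j)|=1,\qquad |G_j(s)|\le K\langle s-x_j\rangle^{-\alpha-2},\quad s\in\mathbb R. \tag{4}$$

*If $\langle x_j\rangle^{2\alpha}\le 1/(C_1R)$ for all $j\in J$, then*

$$\sum_{j\in J}\|\tilde rG_j\|^{-2}\le C_1R/\varepsilon^2.$$

**Proof.** By the Paley–Wiener theorem, $G_j=\tilde g_j$ for a complex function $g_j$ supported in $[-T,T]$. We allow complex signals by observing their real and imaginary parts in two independent copies of (1). The minimax risk for complex $f$ supported in $[-T,T]$ with $\|f\|_{(\alpha)}\le1$ is then at most $2R$.

For $a_j\ge0$ and $\omega\in\{-1,1\}^J$ put $f_\omega=\sum_j\omega_ja_jg_j$. From $\langle s\rangle\le\sqrt2\langle x_j\rangle\langle s-x_j\rangle$, (4) and the Cauchy–Schwarz inequality,

$$\|f_\omega\|_{(\alpha)}^2\le C\int\Big(\sum_ja_j\langle x_j\rangle^\alpha\langle s-x_j\rangle^{-2}\Big)^2ds\le C_2\sum_ja_j^2\langle x_j\rangle^{2\alpha}.$$

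Suppose that the right-hand side is at most 1, and that $a_j\|\tilde rG_j\|\le\varepsilon$ for all $j$.

Changing the sign $\omega_j$ moves $\tilde f_\omega(x_j)$ by a distance $2a_j$. It moves $r*f_\omega$ by at most $\varepsilon$ in norm, so the two laws are at total variation distance at most $1/2$. Any estimator of $\tilde f_\omega(x_j)$ therefore has mean squared error at least $a_j^2/2$, on average over $\omega$. Summing over $j$ and applying (3) to $\hat f-f_\omega$, we get

$$\sum_ja_j^2\le C_3R. \tag{5}$$

Take $C_1=2C_3\max(1,C_2)$. If the conclusion were false, we could choose $a_j$ with $a_j\|\tilde rG_j\|\le\varepsilon$ and $\sum_ja_j^2=2C_3R$. The assumption on the $x_j$ would give $C_2\sum_ja_j^2\langle x_j\rangle^{2\alpha}\le1$, contradicting (5). □

The next lemma is the source of the exponent 3. Its proof combines three classical tools: Krein's product for meromorphic functions with positive imaginary part (see Levin, 1964, Chapter VII), the harmonic-function proof of Kolmogorov's weak type inequality, and Akhiezer's factorization theorem. The last of these states that a function of type $2T$ which is non-negative and integrable on $\mathbb R$ equals $|G|^2$ there, for some $G$ of type $T$ (Boas, 1954, Section 7.5).

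**Lemma 2.** *Let $0<\tau<T$. There is $K=K(\alpha,\tau,T)$ with the following property. Let $H$ be of type $2\tau$ and real on $\mathbb R$, with $H(0)=1$ and $|H(s)|\le5\langle s\rangle^2$ on $\mathbb R$. Then there is $G$ of type $T$ such that $|G(0)|=1$, $|G(s)|\le K\langle s\rangle^{-\alpha-2}$ on $\mathbb R$, and*

$$\Big(\int|G|^2\rho\,ds\Big)^3\le K\int H^2\rho\,\langle s\rangle^{-2}ds \tag{6}$$

*for every measurable $\rho:\mathbb R\to[0,1]$.*

**Proof.** Write $y=\operatorname{Im}z$. The Phragmén–Lindelöf theorem, applied to $H(z)e^{2i\tau z}/(z+i)^2$ in the upper half-plane, gives by symmetry

$$|H(z)|\le5(1+|z|)^2e^{2\tau|y|},\qquad z\in\mathbb C. \tag{7}$$

By Cauchy's estimate, $H>0$ on $[-c,c]$ for some $c=c(\tau)$.

The set $N=\{s\in\mathbb R:H(s)<0\}$ is a locally finite union of disjoint open intervals $(a,b)$, whose finite endpoints are zeros of $H$. With the convention $z/\infty=0$, define

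$$Q(z)=\prod_{(a,b)}\frac{1-z/b}{1-z/a}.$$

For $y>0$ we have

$$Q(z)=\exp\int_N\Big(\frac1{t-z}-\frac1t\Big)dt.$$

The integrand is $O(t^{-2})$ at infinity, locally uniformly in $z\in\mathbb C$, so the product converges to a meromorphic function. Its poles are simple and lie among the zeros of $H$. On $\mathbb R$, each factor is negative exactly on its own interval. Hence $P=HQ$ is entire, $P\ge0$ on $\mathbb R$, and $P(0)=1$.

The integral formula shows that $0\le\arg Q\le\pi$ for $y>0$, and that $|Q(i)|\le e^{2/c}$. The Nevanlinna representation of a function with non-negative imaginary part then gives $|Q(z)|\le C(1+|z|)^2/|y|$. With (7), this yields $|P(z)|\le C(1+|z|)^4e^{2\tau|y|}/|y|$. Since $|P|^{1/2}$ is subharmonic and $|y|^{-1/2}$ is locally integrable, averaging over discs of radius 1 gives

$$|P(z)|\le C(1+|z|)^4e^{2\tau|y|},\qquad z\in\mathbb C.$$

Let $p=\lceil\alpha\rceil+4$ and $\delta=(T-\tau)/p$. By Akhiezer's theorem there is $G$ of type $T$ with

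$$|G(s)|^2=P(s)\Big(\frac{\sin\delta s}{\delta s}\Big)^{2p},\qquad s\in\mathbb R.$$

It satisfies $|G(0)|=1$, $|G(s)|\le C\langle s\rangle^{-\alpha-2}$, and

$$|G(s)|^2\le C\min\{1,|H(s)Q(s)|\}\langle s\rangle^{-2}. \tag{8}$$

It remains to prove (6). Put $d\mu=\langle s\rangle^{-2}ds$ and let $t>0$. In the upper half-plane $|Q+it|\ge\max(|Q|,t)$, so $Q/(Q+it)$ is bounded and analytic there. The Poisson formula at $z=i$ for its real part gives

$$\frac1\pi\int\frac{Q^2}{Q^2+t^2}\,d\mu\le\frac{|Q(i)|}{t}.$$

Consequently $\mu\{|Q|>t\}\le C/t$ and $\int_{|Q|\le t}Q^2d\mu\le Ct$. We split the integral according to whether $|Q|>t$, and use (8) and the Cauchy–Schwarz inequality:

$$\int|G|^2\rho\,ds\le\frac Ct+C\sqrt t\,\Big(\int H^2\rho\,d\mu\Big)^{1/2}.$$

Taking the infimum over $t$ gives (6). □

**Lemma 3.** *Let $0<\tau<T$ and $R=R_T(\varepsilon)$. There is $C=C(\alpha,\tau,T)$ such that, for every complex $h\in C_c^\infty(-2\tau,2\tau)$ and $H=\tilde h$,*

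$$\int|H|\le CR^{1/2}\int\langle s\rangle^\alpha|H|+C(R/\varepsilon^2)^{3/2}\|\tilde rH\|.$$

**Proof.** Assume $H\not\equiv0$. Let $m_j=|H(x_j)|>0$ be the maximum of $|H|$ on $[j,j+1]$, attained at $x_j$. Call $j$ *good* if $m_l\le m_j(1+|l-j|)^2$ for all $l$.

Given $i\in\mathbb Z$, let $j$ maximize $m_j(1+|i-j|)^{-2}$. Since $1+|i-l|\le(1+|i-j|)(1+|j-l|)$, this $j$ is good. Also $m_i\le m_j(1+|i-j|)^{-2}$. Summing over $i$ gives

$$\int|H|\le\sum_im_i\le3\sum_{j\text{ good}}m_j. \tag{9}$$

For good $j$, the function $F(z)=H(x_j+z)/H(x_j)$ satisfies $|F(s)|\le(2+|s|)^2\le5\langle s\rangle^2$ on $\mathbb R$. Apply Lemma 2 to $\{F(z)+\overline{F(\bar z)}\}/2$ with $\rho(s)=|\tilde r(x_j+s)|^2$, and translate the result back to $x_j$. We obtain $G_j$ of type $T$ that satisfies (4) and

$$m_j^2\|\tilde rG_j\|^6\le Ke_j,\qquad e_j=\int|\tilde rH|^2\langle s-x_j\rangle^{-2}ds.$$

Note that $\sum_je_j\le C\|\tilde rH\|^2$.

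Let $J$ be the set of good $j$ with $\langle x_j\rangle^{2\alpha}\le1/(C_1R)$. By the Cauchy–Schwarz inequality and Lemma 1,

$$\sum_{j\in J}m_j\le C\|\tilde rH\|\Big(\sum_{j\in J}\|\tilde rG_j\|^{-6}\Big)^{1/2}\le C\|\tilde rH\|\Big(\sum_{j\in J}\|\tilde rG_j\|^{-2}\Big)^{3/2}\le C\|\tilde rH\|(R/\varepsilon^2)^{3/2}.$$

The other good $j$ satisfy $m_j\le(C_1R)^{1/2}\langle x_j\rangle^\alpha m_j$. By (3), their sum is at most $CR^{1/2}\int\langle s\rangle^\alpha|H|$. Inserting both bounds in (9) proves the lemma. □

We can now compare the two risks.

**Theorem 1.** *Let $\alpha>0$ and $0<\tau<T$. There is $C=C(\alpha,\tau,T)$ such that, for every real $r\in L^1(\mathbb R)$ with $|\tilde r|\le1$ and all $\varepsilon,\varepsilon_1>0$,*

$$S_\tau(\varepsilon_1)\le C\Big\{R_T(\varepsilon)+\varepsilon_1^2\Big(\frac{R_T(\varepsilon)}{\varepsilon^2}\Big)^3\Big\}. \tag{10}$$

*In particular, if $R_T(\varepsilon)=O(\varepsilon^{4\alpha/(2\alpha+\gamma)})$ as $\varepsilon\to0$ for some $\gamma>0$, then $S_\tau(\varepsilon)=O(\varepsilon^{4\alpha/(2\alpha+3\gamma)})$.*

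**Proof.** Let $R=R_T(\varepsilon)$. Lemma 3 bounds the linear functional $(\langle s\rangle^\alpha H,\tilde rH)\mapsto\int H$ on a subspace of $L^1\oplus L^2$. By the Hahn–Banach theorem there are $\phi\in L^\infty$ and a complex $k\in L^2$ with

$$\|\phi\|_\infty\le CR^{1/2},\qquad\|k\|\le C(R/\varepsilon^2)^{3/2},$$

such that $\int H(1-\tilde k\tilde r)=\int H\langle s\rangle^\alpha\phi$ for every $H$ in Lemma 3.

For $f\in\mathcal F_\tau$ and $g\in C_c^\infty(-\tau,\tau)$ we may take $H=\tilde f\,\overline{\tilde g}$. Then

$$|\langle f-k*r*f,g\rangle|=\frac1{2\pi}\Big|\int\langle s\rangle^\alpha\phi\,\tilde f\,\overline{\tilde g}\Big|\le CR^{1/2}\|g\|.$$

Hence $\|f-k*r*f\|_I^2\le CR$. Replacing $k$ by its real part preserves both bounds, and (10) follows from (2).

For the last assertion, take $\varepsilon^2=w^{-2\alpha-\gamma}$ with $w$ large. Then (10) gives $S_\tau(\varepsilon_1)=O(w^{-2\alpha}+\varepsilon_1^2w^{3\gamma})$, and we choose $w=\varepsilon_1^{-2/(2\alpha+3\gamma)}$. □

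## 4. Examples

**Example 1.** When $|\tilde r(s)|\asymp\langle s\rangle^{-\beta}$, band-limited filters attain the usual rate $\varepsilon^{4\alpha/(2\alpha+\gamma)}$, where $\gamma=2\beta+1$. We modify such a kernel on a sparse set of frequencies, so that the minimax rate stays the same while filters suffer the whole loss allowed by Theorem 1.

Fix $\beta>0$ and $\gamma=2\beta+1$. Let $\Gamma=\{\pm2\pi/3\}+2\pi\mathbb Z$, the zero set of $1+2\cos s$. For $0<h\le1/2$ define the comb

$$\Delta_h(s)=\sum_{x\in\Gamma}(1-|s-x|/h)_+.$$

Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $[-2,2]$. Put

$$d_j(s)=|s|-2^j,\qquad \chi_j=\chi(d_j/j^5),\qquad\chi_j^+=\chi\big(d_j/(3j^5)\big),\qquad h_j=j^{19}2^{-j\gamma}.$$

Choose $j_0\ge1$ so that $6j^5\le2^{j-2}$ and $h_j\le1/2$ for all $j\ge j_0$. The functions $\chi_j^+$, $j\ge j_0$, then have disjoint supports. With sums over $j\ge j_0$, define

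$$m(s)=\langle s\rangle^{-\beta}\Big(1-\sum_j\chi_j(s)\Big)+\sum_jj^{-7}\chi_j^+(s)\Delta_{h_j}(s)+\langle s\rangle^{-3\gamma/2}+C_0\Big(e^{-|s|}+\sum_jj^{-2}e^{-|s|/h_j}\Big).$$

The first term has holes near $\pm2^j$, and the second places a comb across each hole. The last two terms make the Fourier transform and the kernel positive.

**Lemma 4.** *For $C_0$ large enough, $m/m(0)$ is the Fourier transform of an even probability density $r$.*

**Proof.** For $b>0$, $\langle s\rangle^{-b}$ is the Fourier transform of a symmetrized gamma density. The inverse transform of $e^{-|s|/h}$ is $\pi^{-1}h\langle ht\rangle^{-2}$. It suffices to dominate the inverse transforms of the holes and combs by these Cauchy densities.

The inverse transform of a smooth, compactly supported $\phi$ is bounded by $\langle t\rangle^{-2}\int(|\phi|+|\phi''|)$. For $\langle s\rangle^{-\beta}\chi_j$ this gives $Cj^52^{-j\beta}\langle t\rangle^{-2}$, which is summable in $j$. For $\chi_j^+$ it gives $Cj^5\langle t\rangle^{-2}$.

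The $n$th Fourier coefficient of the $2\pi$-periodic function $\Delta_h$ is bounded by $Ch\langle nh\rangle^{-2}$. So the inverse transform of $j^{-7}\chi_j^+\Delta_{h_j}$ is bounded by

$$Cj^{-2}h_j\sum_n\langle nh_j\rangle^{-2}\langle t-n\rangle^{-2}\le Cj^{-2}h_j\langle h_jt\rangle^{-2}.$$

The last inequality is immediate for $h_j|t|\le1$, and otherwise follows by splitting the sum at $|n|=|t|/2$. All the series converge in $L^1$, and their sum is non-negative for large $C_0$. □

Let $B_j=\{|d_j|\le2j^5\}$ and $B=\bigcup_jB_j$. The definition of $m$ gives

$$\tilde r(s)\ge c\langle s\rangle^{-3\gamma/2}\ \text{ on }\mathbb R,\qquad \tilde r(s)\ge c\langle s\rangle^{-\beta}\ \text{ outside }B, \tag{11}$$

$$\tilde r\ge cj^{-7}\Delta_{h_j}\quad\text{on }\{|d_j|\le3j^5\}, \tag{12}$$

$$\tilde r\le C(\Delta_{h_j}+2^{-3j\gamma/2})\quad\text{on }\{|d_j|\le j^5\}. \tag{13}$$

In particular, $r$ is symmetric and integrable with $\tilde r>0$, as required in the convolution example of Cavalier (2006).

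**Theorem 2.** *Let $r$ be the density of Lemma 4, let $\alpha>0$ and let $1/2<\tau<1$. There are $c,C>0$ such that the following hold for all sufficiently small $\varepsilon$.*

*(i) The minimax risk satisfies*

$$c\,\varepsilon^{4\alpha/(2\alpha+\gamma)}\le R_\tau(\varepsilon)\le C\varepsilon^{4\alpha/(2\alpha+\gamma)},$$

*and a linear estimator attains the upper bound.*

*(ii) For every non-random family $\mathcal K$ of at most $\exp\{c\log^2(1/\varepsilon)\}$ filters,*

$$\sup_{f\in\mathcal F_\tau}\mathbf E_f\min_{k\in\mathcal K}\|\hat f_k-f\|_I^2\ge\varepsilon^{4\alpha/(2\alpha+3\gamma)}\log^{-C}(1/\varepsilon).$$

*In particular, $S_\tau(\varepsilon)$ satisfies this lower bound.*

**Proof.** For every $\delta>0$ there is a probability density $\psi_\delta\in C_c^\infty(-\delta,\delta)$ with $|\tilde\psi_\delta(s)|\le C_\delta e^{-\sqrt{|s|}}$ (Ingham, 1934).

*Upper bound in (i).* We first show that $\Gamma$ is a sampling set, as in Kohlenberg (1953). If $g\in L^2$ is supported in $[-1,1]$, Parseval's identity gives

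$$\sum_n|\tilde g(\theta+2\pi n)|^2=\int_0^1|g(t)+e^{-i\theta}g(t-1)|^2dt.$$

For complex $a,b$ we have $\sum_\pm|a+e^{\pm2\pi i/3}b|^2=2|a|^2+2|b|^2-2\operatorname{Re}a\bar b\ge|a|^2+|b|^2$. Hence $\sum_{x\in\Gamma}|\tilde g(x)|^2\ge\|g\|^2$. Applying this to $e^{iut}g(t)$ and integrating against $(1-|u|/h)_+^2$, we get

$$\sup_{\mathbb R}|\tilde g|^2\le2\|g\|^2\le\frac3h\int|\tilde g|^2\Delta_h^2. \tag{14}$$

Let $\varphi=\tilde\psi_{1-\tau}$ and $s\in B_j$. Then

$$|\varphi(x-s)|\Delta_{h_j}(x)\le Cj^7\tilde r(x),\qquad x\in\mathbb R.$$

For $|x-s|\le j^5$ this follows from (12). For $u=|x-s|>j^5$ it follows from (11), because $(2^j\langle u\rangle)^{3\gamma/2}e^{-\sqrt u}\le C$.

For $f\in L^2(I)$, apply (14) to $\tilde g(x)=\tilde f(x)\varphi(x-s)$. This gives

$$|\tilde f(s)|^2\le Cj^{14}h_j^{-1}\|r*f\|^2=Cj^{-5}2^{j\gamma}\|r*f\|^2.$$

By the Riesz theorem there is a unique $g_s$ in the closure of $r*L^2(I)$ such that $\tilde f(s)=\int(r*f)g_s$ for all $f\in L^2(I)$. It satisfies $\|g_s\|^2\le Cj^{-5}2^{j\gamma}$. The map $s\mapsto g_s$ is weakly continuous on $B_j$, and hence measurable.

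For $w\ge1$ let $\tilde k=\mathbf 1_{[-w,w]\setminus B}/\tilde r$, and define

$$\hat f(t)=\hat f_k(t)+\operatorname{Re}\frac1{2\pi}\int_{B\cap[-w,w]}e^{-ist}\Big(\int g_s\,dY\Big)ds.$$

The mean of $\hat f$ is the function $P_wf$ with Fourier transform $\tilde f\mathbf 1_{[-w,w]}$. So the squared bias is at most $w^{-2\alpha}$. By (2), (11) and Plancherel's theorem, the integrated variance is at most

$$C\varepsilon^2\Big(w^\gamma+\sum_{2^j\le2w}j^5\cdot j^{-5}2^{j\gamma}\Big)\le C\varepsilon^2w^\gamma.$$

The choice $w=\varepsilon^{-2/(2\alpha+\gamma)}$ gives the upper bound.

*Lower bound in (i).* For large $l$, apply Lemma 1 with $T=\tau$ to the functions $G_x(s)=\tilde\psi_\tau(s-x)$, where $x$ runs over the integers with $|x-3\cdot2^{l-1}|\le2^{l-3}$. No comb meets $\{|s-x|\le2^{l-3}\}$, so $\|\tilde rG_x\|^2\le C2^{-2l\beta}$. Either the condition on the points in Lemma 1 fails, or its conclusion holds. In both cases

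$$R_\tau(\varepsilon)\ge c\min(2^{-2l\alpha},\varepsilon^22^{l\gamma}).$$

Take $2^l\asymp\varepsilon^{-2/(2\alpha+\gamma)}$.

*Proof of (ii).* Let $j$ be the least integer with $2^{j(2\alpha+3\gamma)}\ge\varepsilon^{-2}\log^{61}(1/\varepsilon)$, so that $j\asymp\log(1/\varepsilon)$. Put

$$M=j^2,\qquad a^2=j^{-3}2^{-2j\alpha},\qquad\nu^2=j^{63}2^{-3j\gamma}.$$

Then $a\nu\le\varepsilon$ for small $\varepsilon$.

Let $Uv(t)=v(t-1)$, $\delta=\tau-1/2$ and $L=(-\tau,\tau-1)$. The intervals $L-1$, $L$, $L+1$ are disjoint, and the last two lie in $I$. Divide $L$ into $M$ equal intervals with centres $t_l$, and set

$$v_l(t)=\kappa\,\psi_\delta\big(M(t-t_l)\big)\cos\big(2^j(t-t_l)\big),$$

where $\kappa\asymp\sqrt M$ is chosen so that $\|v_l\|=1$. These functions are orthonormal, and

$$|\tilde v_l(s)|\le CM^{-1/2}e^{-\sqrt{|d_j(s)|/M}},\qquad\|v_l\|_{(\alpha)}^2\le C2^{2j\alpha}.$$

Let $V$ be their real span. Every unit vector $v\in V$ satisfies $|\tilde v|\le Ce^{-\sqrt{|d_j|/M}}$. The operator $1+U+U^{-1}$ has multiplier $1+2\cos s$, whose modulus is at most $2h_j$ on the support of $\Delta_{h_j}$. By (13), for small $\varepsilon$,

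$$\|r*(v+Uv+U^{-1}v)\|^2\le Cj^5(h_j^3+2^{-3j\gamma})+Cj^2e^{-j^{3/2}}\le\nu^2. \tag{15}$$

Draw $f=a\sum_l(\zeta_lv_l+\zeta_l'Uv_l)$, where the $\zeta_l,\zeta_l'$ are independent standard normal variables, independent of $W$. Since $\mathbf E\|f\|_{(\alpha)}^2\le C/j$, we have $f\in\mathcal F_\tau$ with probability tending to 1.

Fix a filter $k$, and write $Du=k*r*u-u$ and $\check k(t)=k(-t)$. Under the joint law of $f$ and $W$, the error $Z_k=\hat f_k-f$ is a centred Gaussian element of $L^2(I)$. For $g\in V'=V\oplus UV$, the variance of $\langle Z_k,g\rangle$ is

$$q(g)=a^2\sup_{u\in V',\,\|u\|=1}\langle Du,g\rangle^2+\varepsilon^2\|\check k*g\|^2. \tag{16}$$

Since $D$ commutes with $U$, we have $\langle Dv,Uv\rangle=\langle DU^{-1}v,v\rangle$. Thus, for every unit $v\in V$,

$$\langle D(v+Uv),v\rangle+\langle Dv,Uv\rangle=\langle r*(v+Uv+U^{-1}v),\check k*v\rangle-1.$$

By (15), (16) and $a\nu\le\varepsilon$, this implies $a\le(\sqrt2+1)\sqrt{q(v)}+\sqrt{q(Uv)}$. Hence

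$$q(v)+q(Uv)\ge a^2/8. \tag{17}$$

One of the two quadratic forms $v\mapsto q(v)$ and $v\mapsto q(Uv)$ on $V$ must have at least $M/2$ eigenvalues not smaller than $a^2/16$. Otherwise their spectral subspaces below $a^2/16$ would share a unit vector, contradicting (17). So $\|Z_k\|_I^2$ is stochastically larger than $(a^2/16)\chi^2_n$ for some $n\ge M/2$. The Chernoff bound $\mathbf P(\chi_n^2\le n/4)\le e^{-n/4}$ gives

$$\mathbf P(\|Z_k\|_I^2\le a^2M/128)\le e^{-M/8}.$$

If $c$ is small, then $|\mathcal K|\le e^{M/16}$. With probability at least $1/2$, we then have both $f\in\mathcal F_\tau$ and $\min_{k\in\mathcal K}\|Z_k\|_I^2\ge a^2M/128$. The supremum in (ii) is therefore at least $a^2M/256=2^{-2j\alpha}/(256j)$, which is the stated bound. □

**Remark.** Taking $1/2<\tau<T<1$, we see that the exponent 3 in (10) cannot be replaced by a smaller number. In (ii) the minimum is inside the expectation, so the bound applies to every selection rule, including unbiased risk estimation over the families of polynomial size considered in Cavalier (2006). By (11), $\int_{-w}^w\tilde r^{-2}\le Cw^{3\gamma}\log^5w$ for large $w$. Band-limited filters are thus already optimal among filters in this example, up to logarithms.

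**Example 2.** Let $r$ be the standard normal density, and put

$$n_\varepsilon=\frac{2\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

The order $n_\varepsilon^{-2\alpha}$ and the use of polynomial extrapolation go back, in the density model, to Meister (2007). Here we obtain the exact constants, for arbitrary estimators and for filters. We will use the relation

$$n^{n/2}=\varepsilon^{-\theta+o(1)}\quad\text{if }n\sim\theta n_\varepsilon. \tag{18}$$

**Lemma 5.** *Let $T>0$ and $0<\theta<1$. There is $c>0$ such that, for large $n$ and $|s|\le\theta n/T$, there are functions $k_s\in L^2$, continuous in $s$, with*

$$\sup_{|t|\le T}|r*k_s(t)-e^{ist}|\le e^{-cn},\qquad\sup_s\|k_s\|\le n^{n/2+o(n)}.$$

**Proof.** Let $p_s$ be the Chebyshev partial sum of degree $n$ of $e^{ist}$ on $[-T,T]$. On the ellipse with foci $\pm T$ and minor semi-axis $T\sinh u$, we have $|e^{isz}|\le e^{\theta n\sinh u}$. By Bernstein's bound, the error on $[-T,T]$ is at most $C_ue^{-n(u-\theta\sinh u)}$, which is exponentially small for a small fixed $u>0$. In particular $|p_s|\le2$ on $[-T,T]$, and so $|p_s(z)|\le C^n(1+|z|)^n$ on $\mathbb C$.

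Let $\zeta,\zeta'$ be independent standard normal variables, and put $q_s(x)=\mathbf Ep_s(x+i\zeta)$. Since $\mathbf E(\zeta'+i\zeta)^l=0$ for $l\ge1$, we have $r*q_s=p_s$. Also $|q_s(x)|\le C^n(|x|+\sqrt n)^n$.

Take $k_s=q_s\mathbf 1_{[-X,X]}$ with $X=\sqrt n\log n$. The norm bound follows at once. On $[-T,T]$, the truncation changes $r*q_s$ by at most $\int_{|x|>X}(C|x|)^ne^{-x^2/4}dx\le e^{-n}$ for large $n$. □

**Lemma 6.** *Let $\theta>1$. For large $n$ there is a real $f_n$ supported in $I$ with*

$$\|f_n\|=1,\qquad\|f_n\|_{(\alpha)}\le(\theta n/\tau)^\alpha,\qquad|\tilde f_n(s)|\le\sqrt{2\tau}\,\frac{(\tau|s|)^n}{n!}.$$

**Proof.** Fix integers $b>p\ge\alpha$. Define

$$u_n(x)=\cos\big((n+2b)\arccos x\big)(1-x^2)^{b-1/2}\mathbf 1_{[-1,1]}(x),$$

which is of class $C^p$ on $\mathbb R$. Let $f_n$ be the multiple of $u_n(t/\tau)$ with norm 1. The substitution $x=\cos\phi$ shows that $u_n$ is orthogonal to all polynomials of degree less than $n$. Taylor's formula for $e^{ist}$ then gives the bound on $\tilde f_n$.

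In $u_n^{(p)}$, all terms are uniformly $O(n^{p-1})$ except the one in which the cosine is differentiated $p$ times. By the Riemann–Lebesgue lemma,

$$\lim_{n\to\infty}\frac{\|f_n^{(p)}\|^2}{(n/\tau)^{2p}}=\frac{\int_{-1}^1(1-x^2)^{2b-1-p}dx}{\int_{-1}^1(1-x^2)^{2b-1}dx}.$$

This ratio tends to 1 as $b\to\infty$, so we may choose $b$ to make it smaller than $\theta^{2p}$. The inequalities of Jensen and Minkowski give $\|f_n\|_{(\alpha)}^{2/\alpha}\le1+\|f_n^{(p)}\|^{2/p}$, and the lemma follows. □

**Theorem 3.** *Let $r$ be the standard normal density and let $\alpha,\tau>0$. As $\varepsilon\to0$,*

$$R_\tau(\varepsilon)\sim(\tau/n_\varepsilon)^{2\alpha},\qquad S_\tau(\varepsilon)\sim(2\tau/n_\varepsilon)^{2\alpha}.$$

*In particular, $S_\tau(\varepsilon)/R_\tau(\varepsilon)\to4^\alpha$.*

**Proof.** *Upper bounds.* Fix $0<\theta<1$, and let $n=\lfloor\theta n_\varepsilon\rfloor$ and $w=\theta n/T$. By (18), the functions of Lemma 5 satisfy $\varepsilon\|k_s\|\le\varepsilon^{1-\theta+o(1)}$.

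For $R_\tau$, take $T=\tau$ and

$$\hat f(t)=\operatorname{Re}\frac1{2\pi}\int_{-w}^we^{-ist}\Big(\int k_s\,dY\Big)ds.$$

Here $\int k_s\,dY$ has mean $\tilde f(s)+O(e^{-cn})$.

For $S_\tau$, take $T=2\tau$ and the filter $k=\operatorname{Re}\,(2\pi)^{-1}\int_{-w}^wk_s\,ds$. Then $k*r(t)=\sin(wt)/(\pi t)+O(we^{-cn})$ on $[-2\tau,2\tau]$.

In both cases the mean of the estimator is $P_wf+O(we^{-cn})$ on $I$, uniformly over $\mathcal F_\tau$, and the integrated variance is at most $\varepsilon^{2-2\theta+o(1)}$. The maximal risk is therefore at most $(1+o(1))w^{-2\alpha}$. Let $\theta\uparrow1$.

*Lower bound for $R_\tau$.* Fix $\theta>1$ and let $n=\lceil\theta n_\varepsilon\rceil$. By Lemma 6 and (18),

$$\|r*f_n\|^2\le\frac{C^n}{(n!)^2}\int s^{2n}e^{-s^2}ds\le n^{-n+o(n)}=o(\varepsilon^2).$$

The laws under the two signals $\pm f_n/\|f_n\|_{(\alpha)}$ are thus at total variation distance $o(1)$. Hence

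$$R_\tau(\varepsilon)\ge(1-o(1))\|f_n\|_{(\alpha)}^{-2}\ge(1-o(1))\big(\tau/(\theta^2n_\varepsilon)\big)^{2\alpha}.$$

*Lower bound for $S_\tau$.* Now let $n=\lceil\theta n_\varepsilon/2\rceil$. Then

$$\big\|\tilde r|\tilde f_n|^2\big\|^2\le\frac{C^n}{(n!)^4}\int s^{4n}e^{-s^2}ds\le n^{-2n+o(n)}=o(\varepsilon^2).$$

Let $k$ be a filter with maximal risk $S\le1$. By (2), $\|k\|\le C/\varepsilon$. Therefore, uniformly in such $k$,

$$1=\langle f_n-k*r*f_n,f_n\rangle+\frac1{2\pi}\int\tilde k\tilde r|\tilde f_n|^2\le S^{1/2}\|f_n\|_{(\alpha)}+o(1). \tag{19}$$

Hence $S\ge(1-o(1))\big(2\tau/(\theta^2n_\varepsilon)\big)^{2\alpha}$. Letting $\theta\downarrow1$ in both lower bounds completes the proof. □

**Remark.** Under the restriction $|\lambda|=|\tilde k\tilde r|\le1$, even the rate is lost. In (19), replace $f_n$ by the normalization of $\psi_\tau(t)\cos wt$, with $w^2=16\log(1/\varepsilon)$. The integral over $|s|\le w/2$ is $o(1)$ because $|\lambda|\le1$, and the rest is at most $C\|k\|e^{-w^2/8}=O(\varepsilon)$. Every such filter thus has maximal risk at least $c\log^{-\alpha}(1/\varepsilon)$. Comparing with Theorem 3, we see that neither (10) nor the upper bound for $S_\tau$ in Theorem 3 holds for this smaller class of filters.
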